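\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Qm}{\mathcal{Q}}
\newcommand{\sos}{\mathrm{sos}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[Almost optimal degree bounds for LSIPP relaxations]
{Almost optimal degree bounds for semidefinite relaxations of
linear semi-infinite polynomial programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the semidefinite relaxations of linear semi-infinite polynomial
programming (LSIPP) problems whose data have large degree. Let the index set
$S$ be the closure of its interior and have an Archimedean description. We
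prove that a polynomial of degree $d$ which is positive on $S$ has a Putinar
representation of degree at most $C(d\sqrt\kappa)^{1+\eta}$. Here $\kappa$
is the ratio of its maximum and minimum on $S$, $\eta>0$ is arbitrary, and
$C$ depends only on $\eta$ and the description of $S$. The coefficients of
the polynomial do not enter, $S$ may be singular, and both exponents are
optimal up to $\eta$. This yields an almost optimal convergence rate which is
uniform over all LSIPP problems on $S$. The main tool is a rank reduction
theorem for truncated moment functionals. We also treat index sets with empty
interior and certificates with denominators.
\end{abstract}
\maketitle

\section{Introduction}
A {\itshape linear semi-infinite polynomial programming} (LSIPP) problem has
the form
\begin{equation}\label{eq:P}
(P)\qquad\left\{
\begin{aligned}
p^*:=\inf_{x\in\RR^m}&\ c^Tx\\
\text{s.t.}&\ f_x(y):=a(y)^Tx+b(y)\ge0,\quad\forall y\in S,
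\end{aligned}\right.
\end{equation}
where $a_1,\dots,a_m,b\in\RR[Y]=\RR[Y_1,\dots,Y_n]$ have degree at most
$\omega\ge1$ and
\[
S:=\{y\in\RR^n\mid g_1(y)\ge0,\dots,g_s(y)\ge0\},\qquad
G:=\{g_1,\dots,g_s\}\subset\RR[Y].
\]
Guo and Sun \cite{GS} replace the constraint by $f_x\in\Qm_k(G)$, the $k$-th
truncated quadratic module. This gives a semidefinite programming (SDP)
problem with feasible set $\mathcal F_k$ and value $p_k^{\sos}$. They prove
that $p_k^{\sos}\to p^*$ under the Archimedean and Slater conditions, and
they derive a rate from \cite{NS}. The order $k$ which it guarantees for a
fixed accuracy is doubly exponential in $\omega$. However, in functional
approximation, their main application, $\omega$ is the parameter that has to
grow. One would like to know whether an order not much larger than $\omega$
suffices.

Degree bounds for Putinar's Positivstellensatz \cite{Put} have since improved
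greatly. Polynomial bounds, with exponents depending on the {\L}ojasiewicz
exponent of $G$, are given in \cite{BM,BMP,HVZ}, and rates for generalized
moment problems in \cite{GM,STL}. For a {\itshape fixed} polynomial, the
optimal worst-case error $\Theta((\log k)^4/k^2)$ was recently announced in
\cite{TB}, together with $\Theta(k^{-4})$ under a constraint qualification;
see also \cite{ZG}. Explicit kernels give further information on spheres,
balls, simplices and tori \cite{BR,FF,Slot}. To our knowledge, every bound for
general $S$ either leaves the dependence on the polynomial unspecified, or
measures the polynomial by its coefficients or on an ambient box or simplex.
The latter bounds are exponential in the degree. For instance, if
$S\subseteq[-\frac12,\frac12]^n$ and $T_d$ is the Chebyshev polynomial, then
$2+T_d(2Y_1)$ lies between $1$ and $3$ on $S$ but is exponentially large on
$[-1,1]^n$. Discretization methods suffer no such loss: on any compact set,
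$O((d\log d)^n)$ points determine the supremum norm of polynomials of degree
$d$ up to a constant factor \cite{BBCL}.

In this paper, we show that the SDP relaxations suffer almost no loss either.
Suppose that $\Qm(G)$ is Archimedean and that $S$ is the closure of its
interior. For every $\eta>0$ there is $C=C(G,\eta)$ such that each polynomial
$f$ of degree $d\ge1$ which is positive on $S$ satisfies
\begin{equation}\label{eq:intro}
f\in\Qm_k(G)\quad\text{for all}\quad
k\ge C\bigl(d\sqrt{\kappa}\bigr)^{1+\eta},\qquad
\kappa=\frac{\max_Sf}{\min_Sf}
\end{equation}
(Theorem~\ref{th:fat}). No constraint qualification is needed, and the
exponents depend neither on $n$ nor on the singularities of $S$. It follows
that the relative error of the $k$-th relaxation of \eqref{eq:P} is
$O(\omega^2/k^{2-\eta})$, with a constant that depends on the problem only
through a Slater condition number (Theorem~\ref{th:rate}). Both bounds are
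optimal up to $\eta$ (Example~\ref{ex:sharp}). For one fixed polynomial the
bound of \cite{TB} is sharper, since it has a logarithmic factor in place of
$k^\eta$. What is new in \eqref{eq:intro} is the uniformity in the
polynomial and the almost linear dependence on its degree.

The proof extracts a point from a truncated moment functional without any
flat extension condition \cite{CF}. We reweight the functional by squares,
an idea from the rounding of sum-of-squares relaxations \cite{BKS1,BKS2}.
In \cite{BKS2}, a moment matrix of size $N$ is brought close to rank one by a
reweighting of degree about $\sqrt N$. That is too expensive here, since
$N\approx d^n$. We use the polynomial growth of $\dim\RR[Y]_d$ to reach
bounded rank, with polynomially small error, by a reweighting of degree
$N^{\eta}$ (Theorem~\ref{th:rank}). The remaining problem has boundedly many
variables and is handled by the classical Positivstellensatz.

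Section~\ref{sec:pre} collects notation and known results. The degree bounds
and the convergence rate are proved in Section~\ref{sec:main}.
Section~\ref{sec:ext} treats general index sets and denominators, and
Section~\ref{sec:con} concludes.

\section{Notation and Preliminaries}\label{sec:pre}
We write $\RR[Y]_d$ for the polynomials of degree at most $d$, $|\cdot|$ for
the Euclidean norm, and s.o.s for ``sum of squares''. For a compact set $E$,
let $\|f\|_E:=\max_E|f|$, and let $\kappa_E(f):=\max_Ef/\min_Ef$ if $f>0$ on
$E$. Put
\[
S_\rho:=\{y\in\RR^n\mid\dist(y,S)\le\rho\},\qquad 0<\rho\le1/2.
\]
The data of \eqref{eq:P} do not reappear before Section~\ref{sec:rate}, and
until then the letters $a,b,c,m$ are used freely.

\subsection{Quadratic modules}
With $g_0:=1$, let
\[
\Qm_k(G):=\Bigl\{\sum_{l=0}^s\sigma_lg_l\ \Big|\ \sigma_l\text{ is s.o.s},\
\deg(\sigma_lg_l)\le2k\Bigr\},\qquad\Qm(G):=\bigcup_k\Qm_k(G).
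\]
{\itshape Throughout, $S$ is nonempty and $\Qm(G)$ is Archimedean}, that is,
$R^2-|Y|^2\in\Qm(G)$ for some $R\ge1$. Adjoining this polynomial to $G$
changes all orders by at most a constant, so in the proofs of upper bounds we
assume that it belongs to $G$.

\begin{lemma}\label{lem:dual}
Let $f\in\RR[Y]_{2K}$. Suppose that $L(f)>0$ for every linear functional $L$
on $\RR[Y]_{2K}$ which is nonnegative on $\Qm_K(G)$ and has $L(1)=1$. Then
$f\in\Qm_K(G)$.
\end{lemma}
\begin{proof}
For monomials $u,v$ of degree at most $K$, the cone $\Qm_K(G)$ contains
$R^{2\deg u}-u^2$ and $u^2+v^2\pm2uv$. Hence $1$ is an interior point. If
$f\notin\Qm_K(G)$, then some $L\ne0$ is nonnegative on the cone and has
$L(f)\le0$. Since $L(1)>0$, this contradicts the hypothesis.
\end{proof}

The next lemma is a standard consequence of the Krivine--Stengle
Positivstellensatz \cite[Section~4.4]{BCR}: if $F>0$ on a basic closed set,
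then $\sigma F=1+\tau$ for some $\sigma,\tau$ in the preordering generated by
the defining polynomials.

\begin{lemma}\label{lem:KS}
For every $r$ there is an integer $C_r$ with the following property. Let
$P\in\RR[Z_1,\dots,Z_r]_4$ satisfy $P\ge1$ on $\RR^r$ and have coefficients
of absolute value at most $\Lambda$, where $\Lambda\ge2$. Then there is a
polynomial $\sigma$ of degree at most $C_r$, whose coefficients have absolute
sum at most $\Lambda^{C_r}$, such that $\sigma\cdot(2P)^{2i}-1$ is s.o.s for
all $i\ge1$.
\end{lemma}
\begin{proof}
The coefficient vectors of all $P\ge1$ form a closed semialgebraic set, which
is a finite union of basic closed sets \cite[Section~2.7]{BCR}. For each of
these, apply the Positivstellensatz to $2P-1$, viewed as a polynomial in $Z$
and the coefficients. Specializing the coefficients gives
$\sigma\cdot(2P-1)=1+\tau$ with s.o.s $\sigma,\tau\in\RR[Z]$ whose
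coefficients are fixed polynomials in those of $P$. Finally, $X^{2i}-X+1$ is
nonnegative on $\RR$, hence s.o.s.
\end{proof}

\subsection{Positive functionals and reweighting}
Fix $D\ge1$ and put $V:=\RR[Y]_D$ and $V^j:=\RR[Y]_{jD}$. A seminorm $\nu$ on
$V$ with $\nu(1)=1$ induces on $V^j$ the seminorm
\[
\nu^{(j)}(F):=\inf\Bigl\{\sum_l\prod_{i=1}^j\nu(f_{l,i})\ \Big|\
F=\sum_l\prod_{i=1}^jf_{l,i},\ f_{l,i}\in V\Bigr\},
\]
which is a norm if $\nu$ is. We have
$\nu^{(i+j)}(FF')\le\nu^{(i)}(F)\nu^{(j)}(F')$, and in particular
$\nu^{(k)}\le\nu^{(j)}$ on $V^j$ for $j\le k$.

A {\itshape level} is always a power of two. A {\itshape functional of level
$k$} is a linear functional $L$ on $V^{2k}$ with $L(F^2)\ge0$ for
$F\in V^k$. It is {\itshape normalized} if $L(1)=1$. It {\itshape satisfies
$t\ge0$}, where $t\in V$, if $L(tF^2)\ge0$ for $F\in V^{k-1}$. For levels
$j\le k$, put
\[
\nu_{L,j}(f):=L(f^{2j})^{1/(2j)},\qquad f\in V.
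\]

\begin{lemma}\label{lem:holder}
For $f_1,\dots,f_{2j}\in V$, we have
$|L(f_1\cdots f_{2j})|\le\prod_i\nu_{L,j}(f_i)$.
\end{lemma}
\begin{proof}
Use the Cauchy--Schwarz inequality in the form
\[
L\bigl((f_1\cdots f_{2i})^{j/i}\bigr)^2\le
L\bigl((f_1\cdots f_i)^{2j/i}\bigr)\,
L\bigl((f_{i+1}\cdots f_{2i})^{2j/i}\bigr)
\]
successively for $i=j,j/2,\dots,1$.
\end{proof}

Thus $\nu_{L,j}$ is a seminorm. Now let $L$ be normalized. Then $\nu_{L,j}$
is nondecreasing in $j$, and $\nu_{L,j}\le\nu$ implies $|L|\le\nu^{(2j)}$ on
$V^{2j}$. For $u\in V^{k/2}$ with $L(u^2)>0$, the {\itshape reweighting}
\[
L_u(F):=L(u^2F)/L(u^2)
\]
is normalized of level $k/2$, and it satisfies $t\ge0$ whenever $L$ does. If
$\nu_{L,k}\le\nu$, then Lemma~\ref{lem:holder} applied to $L(u^2f^k)$ gives
\begin{equation}\label{eq:tilt}
\nu^{(k/2)}(u)^2\le2^kL(u^2)\quad\Longrightarrow\quad\nu_{L_u,k/2}\le2\nu.
\end{equation}

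\subsection{Results from convexity and analysis}
Let $\nu$ be a norm on an $N$-dimensional real space; see \cite{AGM} for the
following facts. There is an {\itshape Auerbach basis}, consisting of unit
vectors whose coordinate functionals have norm one. By John's theorem, there
is a Euclidean norm $\alpha$ with $\nu\le\alpha\le\sqrt N\nu$. Moreover, the
identity is a positive combination of operators $w\otimes w$ with
$\alpha(w)=1$ and $\langle\cdot,w\rangle\le\nu$. Taking traces shows that on
any subspace of dimension $N-i+1$, some such $w$ has a projection of squared
length at least $(N-i+1)/N$. Normalizing these projections successively gives
the Dvoretzky--Rogers lemma: there is an $\alpha$-orthonormal basis with
\begin{equation}\label{eq:DR}
\nu(f_i)^2\ge1-(i-1)/N,\qquad i=1,\dots,N.
\end{equation}

On a ball $B$ of radius $\rho$, Kellogg's inequality \cite{Kel} states that
$|\nabla f|\le(D^2/\rho)\|f\|_B$ for $f\in\RR[Y]_D$. Since $S_\rho$ is a
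union of such balls, each partial derivative of order $i$ is bounded on
$S_\rho$ by $(D^2/\rho)^i\|f\|_{S_\rho}$. By Taylor's formula,
\begin{equation}\label{eq:markov}
|f(z)|\le2\|f\|_{S_\rho}\qquad\text{for }z\in\CC^n\text{ with }
\dist(z,S_\rho)\le\rho/(2nD^2).
\end{equation}

\begin{theorem}[Paw{\l}ucki--Ple\'sniak \cite{PP}]\label{th:PP}
If a compact semialgebraic set $S$ is the closure of its interior, then there
are $M,r>0$ such that $\|\partial_if\|_S\le Md^r\|f\|_S$ for all $i$, all
$d\ge1$ and all $f\in\RR[Y]_d$.
\end{theorem}

\begin{theorem}[Ohsawa--Takegoshi \cite{OT}]\label{th:OT}
Let $\psi$ be plurisubharmonic on $\CC^N$, let $w$ be an affine function with
unit gradient, and let $H=\{w=0\}$. Every holomorphic $f$ on $H$ with
$\int_H|f|^2e^{-\psi}<\infty$ extends to an entire function $F$ with
\[
\int_{\CC^N}\frac{|F|^2e^{-\psi}}{(1+|w|^2)^2}\le C\int_H|f|^2e^{-\psi},
\]
where $C$ is an absolute constant.
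\end{theorem}

\section{Degree bounds and convergence rate}\label{sec:main}
We first reduce the rank of a functional and then extract a point from it.
The degree bounds follow by duality.

\subsection{Rank reduction by reweighting}
Part (ii) of the next theorem says that, after reweighting, the moment matrix
on $V$ has rank less than $2p$ up to an error $\delta$.

\begin{theorem}\label{th:rank}
For every $\eta>0$ there are integers $p$ and $C$, depending only on $\eta$,
with the following property. Let $L$ be normalized of level $k$, and let
$\nu$ be a norm on $V$ with $\nu(1)=1$ and $\nu_{L,k}\le\nu$. Let
$0<\delta<1$, let $j$ be a level, and suppose that
\[
k\ge Cj\,(\dim V^k/\delta)^\eta.
\]
Then there is $u\in V^{k/2}$ with $L(u^2)>0$ such that
\begin{enumerate}
\item[\upshape(i)] $\nu_{L_u,j}\le2\nu$;
\item[\upshape(ii)] every subspace of $V$ of dimension $2p$ contains some
$f\ne0$ with $\nu_{L_u,j}(f)\le\delta\nu(f)$.
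\end{enumerate}
\end{theorem}
\begin{proof}
Let $p=10a$ with an integer $a\ge20$, let $\Gamma:=4p^4$, and let $B$ be the
least power of two with $2^B\ge\Gamma^9$. As $B=O(\log p)$, we can fix $p$ so
large that $16B\le p^{\eta/2}$.

A {\itshape state} is a triple $(M,l,\mu)$, where $M$ is normalized of level
$l$ and $\mu$ is a norm on $V$ with $\mu(1)=1$ and $\nu_{M,l}\le\mu$. Its
{\itshape rank} is the largest dimension of a subspace of $V^l$ on which
\begin{equation}\label{eq:rank}
M(F^2)\ge4^{-l}\mu^{(l)}(F)^2.
\end{equation}
The constants satisfy \eqref{eq:rank}, so the rank is at least one. For a
subspace $Z\subseteq V$ of dimension $2p$, let $v_Z(\mu)$ be the $(2p)$-th
root of the volume of $\{f\in Z\mid\mu(f)\le1\}$, for a fixed Lebesgue measure
on $Z$.

Given a state with $l\ge l_0$, where $l_0$ is large in terms of $p$, put
$m:=l/B$ and $l':=m/16$. Note that $\Gamma^{9m}\le2^l$. We construct a state
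$(M',l',\mu')$ in which either all volumes have grown or the rank has
dropped.

\smallskip
{\itshape Case A: every $p$-dimensional subspace contains some $f\ne0$ with
$\nu_{M,m}(f)\le\mu(f)/\Gamma$.}
Let $M'$ be the restriction of $M$ and let
$\mu':=\max\{\nu_{M,l'},\mu/\Gamma\}$. Then $\mu/\Gamma\le\mu'\le\mu$. If
$F\in V^{l'}$ satisfies \eqref{eq:rank} for the new state, then
\[
M(F^2)\ge(2\Gamma)^{-2l'}\mu^{(l')}(F)^2\ge4^{-l}\mu^{(l)}(F)^2,
\]
so the rank does not increase. We claim that
\begin{equation}\label{eq:vol}
v_Z(\mu')\ge p\,v_Z(\mu)\qquad\text{for every }Z.
\end{equation}
Let $\alpha,\alpha'$ be the John norms of $\mu,\mu'$ on $Z$. Take an
$\alpha$-orthonormal and $\alpha'$-orthogonal basis $(e_i)$ with
$\alpha'(e_i)=1/t_i$ and $t_1\le\dots\le t_{2p}$. From
$\alpha'\le\sqrt{2p}\,\alpha$ we get $t_1\ge1/\sqrt{2p}$. The span of
$e_1,\dots,e_p$ contains some $f\ne0$ with $\mu'(f)=\mu(f)/\Gamma$. Then
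$\alpha(f)/t_p\le\alpha'(f)\le\sqrt{2p}\,\alpha(f)/\Gamma$, so
$t_p\ge\Gamma/\sqrt{2p}$. Hence
\[
v_Z(\mu')\ge v_Z(\alpha')\ge\sqrt{\frac{\Gamma}{2p}}\,v_Z(\alpha)
\ge\frac{\sqrt\Gamma}{2p}\,v_Z(\mu),
\]
which is \eqref{eq:vol}.

\smallskip
{\itshape Case B: otherwise.}
Then $\mu\le\Gamma\nu_{M,m}$ on some $p$-dimensional subspace. Apply
\eqref{eq:DR} to $\nu_{M,m}$ on it. We obtain $f_1,\dots,f_a$, orthonormal for
a Euclidean norm dominating $\nu_{M,m}$, with
\[
\mu(f_i)\le\Gamma,\qquad M(f_i^{2m})\ge0.9^m.
\]
Put $u_i:=f_i^m$, $M_i:=M_{u_i}$ and $\mu_i:=\max\{\nu_{M_i,l'},\mu\}$. By
\eqref{eq:tilt}, $\mu\le\mu_i\le2\mu$. We claim that the ranks of the $a$
states $(M_i,l',\mu_i)$ sum to at most the rank of $(M,l,\mu)$.

We first show that the $u_i$ are almost orthogonal. Let $i\ne i'$,
$v:=(f_if_{i'})^{m/2}$ and $h_\pm:=(f_i\pm f_{i'})/\sqrt2$. Then
$2f_if_{i'}=h_+^2-h_-^2$ and $M(h_\pm^{2m})\le1$. The binary form
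$X_1^{2m}+X_2^{2m}-(X_1^2-X_2^2)^m$ is nonnegative, hence s.o.s. Therefore
$M(v^2)\le2^{1-m}$. The functional $M(v^2\,\cdot)$ has level $l/2$, and
\[
M(v^2f^l)\le\Gamma^{2m}\mu(f)^l\le(2\mu(f))^l,\qquad f\in V.
\]
Apply Lemma~\ref{lem:holder} to it with $2l'$ arbitrary factors and $l-2l'$
factors equal to $1$. Since $2m\le l$, we have
\[
M(v^2)^{1-2l'/l}\,4^{l'}\le2^{1-m+3l'}\le2\cdot0.6^m.
\]
As $v^2=u_iu_{i'}$, it follows that
\begin{equation}\label{eq:cross}
|M(u_iF\,u_{i'}F')|\le2\cdot0.6^m\,\mu^{(l')}(F)\,\mu^{(l')}(F'),
\qquad F,F'\in V^{l'}.
\end{equation}

Let $W_i\subseteq V^{l'}$ realize the rank of the $i$-th state. For
$F_i\in W_i$,
\[
M(u_i^2F_i^2)\ge0.9^m4^{-l'}\mu^{(l')}(F_i)^2\ge0.8^m\mu^{(l')}(F_i)^2.
\]
Put $F:=\sum_iu_iF_i$ and $\Sigma:=\sum_i\mu^{(l')}(F_i)^2$. If $l_0$ is large
enough, then by \eqref{eq:cross}
\[
M(F^2)\ge(0.8^m-2a\cdot0.6^m)\Sigma\ge a4^{-m}\Sigma,
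\qquad\text{while}\qquad\mu^{(l)}(F)^2\le a\Gamma^{2m}\Sigma.
\]
So the map $(F_i)\mapsto F$ is injective on $\bigoplus_iW_i$. Since
$(2\Gamma)^m\le2^l$, its image satisfies \eqref{eq:rank}. This proves the
claim. We pass to the state $(M_i,l',\mu_i)$ of least rank. The rank is
divided by at least $a$, and each $v_Z$ by at most $2$.

\smallskip
{\itshape Iteration.}
Let $h:=\dim V^k$. Starting from $(L,k,\nu)$, perform
$T:=\lceil\log(h^2/\delta)/\log p\rceil$ steps. The last level is
\[
\frac{k}{(16B)^T}\ge\frac{k}{16B\,(h/\delta)^\eta}\ge\max\{j,l_0\}
\]
if $C\ge16Bl_0$, so all steps are possible. Suppose that Case B occurs $b$
times. Then $a^b\le h$, and so $(2p)^b\le a^{2b}\le h^2$. Thus the last norm
$\mu$ satisfies
\[
v_Z(\mu)\ge p^{T-b}2^{-b}v_Z(\nu)\ge v_Z(\nu)/\delta.
\]
Hence every $Z$ contains some $f\ne0$ with $\mu(f)\le\delta\nu(f)$. The last
functional is a restriction of $L_u$, where $u$ is the product of the weights
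used in Case B. This gives (ii).

In each step the norm decreases by a factor of at most $\Gamma$. So the weight
used in step $i=0,1,\dots$, if any, is $f^{m_i}$ with
$\nu(f)\le\Gamma^{i+1}$ and $m_i\le2^{-i}k/B$. Consequently,
\[
u\in V^{k/2},\qquad\nu^{(k/2)}(u)\le\Gamma^{4k/B},\qquad
L(u^2)\ge0.9^{2k/B}\ge\Gamma^{-k/B}.
\]
Now (i) follows from \eqref{eq:tilt} and $\Gamma^9\le2^B$.
\end{proof}

A quadratic module is not closed under products. The next lemma avoids this
difficulty by turning an inequality $t\ge0$ into an approximate equation.

\begin{lemma}\label{lem:conc}
For $0<\theta<1$ there is $C_\theta$ with the following property. Let $L$ be
normalized of level $k$ and satisfy $t\ge0$. Suppose that $L(t)\ge1/\Lambda$
and $\nu_{L,k}(t)\le\Lambda$, where $\Lambda\ge2$, and let $j$ be a level with
$k\ge C_\theta\,j\log^2\Lambda$. Then there are a reweighting $L_u$ and a
number $\xi\ge L(t)$ such that
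\[
\nu_{L_u,j}\le2\nu_{L,k},\qquad\nu_{L_u,j}(t/\xi-1)\le\theta.
\]
\end{lemma}
\begin{proof}
Let $m_i:=L(t^i)$. The Cauchy--Schwarz inequality for $L$ and $L(t\,\cdot)$
gives $m_i^2\le m_{i-1}m_{i+1}$ for $0<i<2k$. So the ratios
$r_i:=m_{i+1}/m_i$ are positive and nondecreasing. We have $r_0\ge1/\Lambda$
and $r_k^k\le m_{2k}/m_k\le\Lambda^{3k}$.

Let $w=2c_\theta j$, where the integer $c_\theta\ge1$ is so large that
\[
2(1+\theta/2)^{2j-w}(1+\theta/4)^w\le(\theta/2)^{2j},
\]
and let $J:=\lceil4\log\Lambda/\log(1+\theta/4)\rceil$. Choose $C_\theta$ so
that $4Jw\log_2\Lambda\le k$. As $r_{2Jw}/r_0\le\Lambda^4$, there is
$0\le a<J$ with $r_{2(a+1)w}\le(1+\theta/4)r_{2aw}$. Put $\xi:=r_{2aw}$,
$2i:=(2a+1)w$ and $u:=t^i$. Then
\[
m_{2i+w}\le(1+\theta/4)^w\xi^wm_{2i},\qquad m_{2i-w}\le\xi^{-w}m_{2i}.
\]
For every real $X>0$,
\[
(X-1)^{2j}\le(\theta/2)^{2j}+(1+\theta/2)^{2j-w}(X^w+X^{-w}).
\]
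After multiplication by $X^{2i}$, the difference of the two sides is a
polynomial of degree at most $k$ which is nonnegative on $[0,\infty)$. It
therefore equals $\sigma_0+X\sigma_1$ with s.o.s $\sigma_0,\sigma_1$ of degree
at most $k$. Substituting $X=t/\xi$ and applying $L$, we get
$L_u((t/\xi-1)^{2j})\le2(\theta/2)^{2j}\le\theta^{2j}$. The other assertion
follows from \eqref{eq:tilt}, as $\Lambda^{2i}/m_{2i}\le\Lambda^{4i}\le2^k$.
\end{proof}

\subsection{Factorization and division of polynomials}
From now on, $E:=S_\rho$ and $\lambda$ is any number with $\lambda\ge D/\rho$.
In particular, $\lambda\ge2$. We write $\lambda^{O(1)}$ for a power whose
exponent depends only on $G$. The factorization below is obtained by
extension from a diagonal, a device also used in \cite{Fin}.

\begin{prop}\label{prop:div}
There is an integer $\gamma\ge\max_l\deg g_l$, depending only on $G$, such
that the following hold for every $f\in\RR[Y]_D$ with $\|f\|_E\le1$.
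\begin{enumerate}
\item[\upshape(i)] $f$ is a linear combination of products $h_1\cdots h_8$
with $\deg h_i\le D/8+\gamma$ and $\|h_i\|_E\le1$, whose coefficients have
absolute sum at most $\lambda^{O(1)}$.
\item[\upshape(ii)] If $\deg f\le D-\gamma$ and $y\in E$, then
$f-f(y)=\sum_{i=1}^n(Y_i-y_i)h_i$ with $\deg h_i<D$ and
$\|h_i\|_E\le\lambda^{O(1)}$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $H\subseteq\CC^N$ be the complexification of a real affine subspace that
contains a point of norm at most $R+1$. Let $\psi$ be continuous and
plurisubharmonic on $\CC^N$, and let $h$ be a real polynomial on $H$ with
$|h|\le e^\psi$. Apply Theorem~\ref{th:OT} along a flag of subspaces from $H$
to $\CC^N$, starting with the weight $2\psi+(N+1)\log(1+|z|^2)$. This gives an
entire extension $F$ of $h$ with
$\int|F|^2e^{-2\psi}(1+|z|^2)^{-3N-1}\le C(N,R)$. By the mean value
inequality,
\begin{equation}\label{eq:ext}
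|F(z)|\le C'(N,R)\,\tau^{-N}(1+|z|)^{3N+1}
\max_{|\zeta-z|\le\tau}e^{\psi(\zeta)},\qquad0<\tau\le1.
\end{equation}
In both applications $e^\psi$ has polynomial growth, so $F$ is a polynomial
whose degrees can be read from \eqref{eq:ext}. Taking real parts of its
coefficients preserves $F=h$ on $H$ and does not increase $|F|$ on $\RR^N$.
Put $\tau:=\rho/(6nD^2)$.

(i) Let $H$ be the diagonal of $(\CC^n)^8$, and let
\[
h(z,\dots,z):=f(z),\qquad
\psi(z^1,\dots,z^8):=\frac18\sum_{i=1}^8\log(1+|f(z^i)|).
\]
Then $F$ has degree at most $D/8+24n+1$ in each block of variables. By
\eqref{eq:markov} and \eqref{eq:ext}, $\|F\|_{E^8}\le\lambda^{O(1)}$. Expand
$F$ in each block in an Auerbach basis, for $\|\cdot\|_E$, of the polynomials
of that degree. There are $\lambda^{O(1)}$ coefficients, each at most
$\|F\|_{E^8}$ in absolute value. Now restrict to $H$.

(ii) Let $H_i:=\{z\in\CC^n\mid z_1=y_1,\dots,z_i=y_i\}$ and $f_n:=f-f(y)$.
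Suppose that $f_i$ vanishes on $H_i$, with $\deg f_i\le D$ and
$\|f_i\|_E\le\lambda^{O(1)}$. On $H_{i-1}$ we have $f_i=(z_i-y_i)h$. Then
$|h|\le e^\psi$ for
\[
\psi(z):=\log\Bigl(1+\tau^{-1}\max_{|\zeta-z|\le2\tau}|f_i(\zeta)|\Bigr).
\]
This is clear if $|z_i-y_i|\ge\tau$, and otherwise it follows from the maximum
principle on the disc of radius $2\tau$ about $z_i$. By \eqref{eq:markov} and
\eqref{eq:ext}, $h$ has an extension $h_i$ with $\deg h_i\le\deg f_i+3n+1$ and
$\|h_i\|_E\le\lambda^{O(1)}$. The polynomial $f_{i-1}:=f_i-(Y_i-y_i)h_i$
vanishes on $H_{i-1}$. If $\gamma\ge n(3n+2)$, all degrees stay in the
required range, and we end with $f_0=0$.
\end{proof}

It follows that an almost multiplicative functional is almost a point
evaluation.

\begin{cor}\label{cor:point}
There is $A_0$, depending only on $G$, with the following property. Let
$D\ge\gamma$ and $0<\delta\le\lambda^{-A_0}$. Let $\ell$ be a linear
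functional on $V$ with $\ell(1)=1$, $\ell(g_l)\ge-\delta$ for all $l$, and
\[
|\ell(Y_ih)-\ell(Y_i)\ell(h)|\le\delta\|h\|_E
\qquad(1\le i\le n,\ h\in\RR[Y]_{D-1}).
\]
Then $y:=(\ell(Y_1),\dots,\ell(Y_n))$ lies in $E$, and
$|\ell(f)-f(y)|\le\lambda^{A_0}\delta\|f\|_E$ for $f\in\RR[Y]_{D-\gamma}$.
\end{cor}
\begin{proof}
As $|\ell(Y_i^2)-y_i^2|=O(\delta)$ and $\ell(R^2-|Y|^2)\ge-\delta$, the point
$y$ lies in a fixed ball. Induction on the degree of the monomials of $g_l$
gives $g_l(y)\ge-O(\delta)$. On this ball, the {\L}ojasiewicz inequality
\cite[Section~2.6]{BCR} bounds a fixed power of $\dist(\cdot,S)$ by a constant
times $\max\{0,-g_1,\dots,-g_s\}$. So $\dist(y,S)\le1/\lambda\le\rho$ if $A_0$
is large. Now apply $\ell$ to the identity in Proposition~\ref{prop:div}(ii).
\end{proof}

\subsection{Extraction of points}

\begin{theorem}\label{th:round}
For $A\ge1$ and $\eta>0$ there is $C=C(G,A,\eta)$ with the following property.
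Let $D\ge\gamma$ and $t\in\RR[Y]_{D-\gamma}$ with $\|t\|_E\le1$. Let $L$ be
normalized of level $k\ge C\lambda^\eta$ and satisfy
$t\ge0,\ g_1\ge0,\dots,g_s\ge0$. If
\[
\nu_{L,k}\le\lambda^A\|\cdot\|_E\qquad\text{and}\qquad L(t)\ge\lambda^{-A},
\]
then there is $y\in E$ with $t(y)\ge L(t)/2$.
\end{theorem}
\begin{proof}
In this proof the exponents in $\lambda^{O(1)}$ may also depend on $A$. Put
\[
\delta:=\lambda^{-A-A_0}/4,\qquad\theta:=2^{-s-5}/(s+1),\qquad
t_0:=t,\qquad t_l:=g_l+\delta\quad(1\le l\le s).
\]
We check in Step 4 that $k$ is large enough for Steps 1 and 2.

\smallskip
{\itshape Step 1: reweighting.}
Apply Lemma~\ref{lem:conc} successively to $t_0,t_1,\dots,t_s$, with
$\Lambda=\lambda^{O(1)}$ and each time with the largest admissible level. We
obtain a normalized $L_1$ of level $k_1\ge k/O(\log\lambda)^{2s+2}$, and
numbers $\xi_0\ge L(t)$ and $\xi_1,\dots,\xi_s\ge\delta$, such that
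$\nu=\nu_{L_1,k_1}$ satisfies
\[
\nu\le2^{s+1}\lambda^A\|\cdot\|_E,\qquad
\nu(t_l/\xi_l-1)\le2^s\theta\quad(0\le l\le s).
\]
These inequalities persist for the norm
$\nu:=\max\{\nu_{L_1,k_1},\varepsilon\|\cdot\|_E\}$ if $\varepsilon>0$ is small.

Let $\delta_1=\lambda^{-A_1}$, an exponent $\eta'>0$ and a level $j$ be given;
they are chosen below. Apply Theorem~\ref{th:rank} to $L_1$ and $\nu$, with
exponent $\eta'$ and precision $2^{-s-1}\lambda^{-A}\delta_1$. We obtain
$p=p(\eta')$ and a normalized $L_2$ of level $j$ such that $\mu:=\nu_{L_2,j}$
satisfies
\begin{equation}\label{eq:mu}
\mu\le\lambda^{O(1)}\|\cdot\|_E,\qquad\mu(t_l/\xi_l-1)\le\frac1{16(s+1)},
\end{equation}
and every $2p$-dimensional subspace contains some $f\ne0$ with
$\mu(f)\le\delta_1\|f\|_E$.

\smallskip
{\itshape Step 2: reduction to $2p$ variables.}
Fix $y^0\in S$ and let $N:=\dim V\le\lambda^{O(1)}$. On the space
$\{f\in V\mid f(y^0)=0\}$, take a Euclidean norm $\alpha$ and a Euclidean
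seminorm $\beta$ with
\[
\|\cdot\|_E\le\alpha\le\sqrt N\|\cdot\|_E,\qquad\mu\le\beta\le\sqrt N\mu.
\]
Let $e_1,e_2,\dots$ be an $\alpha$-orthonormal and $\beta$-orthogonal basis,
ordered so that $\beta(e_a)$ is nonincreasing. Considering the span of
$e_1,\dots,e_{2p}$, we see that $\beta(e_a)\le\sqrt N\delta_1$ for $a\ge2p$.
For $f\in V$ write $f=f(y^0)+\sum_a\varphi_a(f)e_a$, so that
$\sum_a\varphi_a(f)^2\le4N\|f\|_E^2$. If the basis has fewer than $2p$
elements, set the missing $e_a$ and $\varphi_a$ equal to zero. For
$z\in\RR^{2p}$, define
\[
\ell_z(f):=f(y^0)+\sum_{a\le2p}\varphi_a(f)z_a,\qquad
\widehat f:=f(y^0)+\sum_{a\le2p}\varphi_a(f)e_a.
\]
Then $\ell_z(1)=1$ and
\begin{equation}\label{eq:hat}
\mu(f-\widehat f\,)\le2N\delta_1\|f\|_E.
\end{equation}

Let $(h_b)$ be an Auerbach basis of $\RR[Y]_{D-1}$ for $\|\cdot\|_E$, and put
\begin{gather*}
\Delta_{i,b}(z):=\ell_z(Y_ih_b)-\ell_z(Y_i)\ell_z(h_b),\\
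P(z):=\frac{N^2}{\delta^2}\sum_{i,b}\Delta_{i,b}(z)^2
+16\sum_{l=0}^s\Bigl(\frac{\ell_z(t_l)}{\xi_l}-1\Bigr)^2.
\end{gather*}
The polynomial $P$ has degree at most four, and its coefficients are at most
$\lambda^{O(1)}$. Substituting $e=(e_1,\dots,e_{2p})$ for $z$ gives
\[
\Delta_{i,b}(e)=(\widehat{Y_ih_b}-Y_ih_b)+(Y_i-\widehat{Y_i})h_b
+\widehat{Y_i}(h_b-\widehat{h_b}).
\]
By \eqref{eq:mu} and \eqref{eq:hat},
\[
\mu^{(2)}(\Delta_{i,b}(e))\le\lambda^{O(1)}\delta_1,\qquad
\mu(\widehat{t_l}/\xi_l-1)\le\frac1{16(s+1)}+\lambda^{O(1)}\delta_1.
\]
We can therefore fix $A_1$, depending only on $G$ and $A$, such that
\begin{equation}\label{eq:small}
\mu^{(4)}(P(e))\le1/4.
\end{equation}

\smallskip
{\itshape Step 3: a real solution.}
Suppose that $P\ge1$ on $\RR^{2p}$, and take $\sigma$ from Lemma~\ref{lem:KS}.
If $j\ge\max\{8,C_{2p}\}$, then $\sigma\cdot(2P)^{j/4}-1$ is s.o.s of degree
at most $2j$. By \eqref{eq:mu} and \eqref{eq:small},
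\[
1\le L_2\bigl(\sigma(e)\,(2P(e))^{j/4}\bigr)\le\lambda^{C'}2^{-j/4},
\]
where $C'$ depends only on $G$, $A$ and $p$. We choose $j$ as the least level
with $j\ge\max\{8,C_{2p}\}$ and $j>4C'\log_2\lambda$, which makes this
impossible. Hence $P(z)<1$ for some $z\in\RR^{2p}$.

For this $z$ we have $|\Delta_{i,b}(z)|\le\delta/N$ and
$\ell_z(t_l)\ge3\xi_l/4$. So $\ell_z$ satisfies the hypotheses of
Corollary~\ref{cor:point}, which gives $y\in E$ with
\[
t(y)\ge\ell_z(t)-\lambda^{-A}/4\ge L(t)/2.
\]

\smallskip
{\itshape Step 4: the levels.}
We have $\dim V^{k_1}\le(2k\lambda)^n$. So Step 1 is possible as soon as
\[
k\ge C''(\log\lambda)^{2s+3}(k^n\lambda^{A_2})^{\eta'},
\]
where $A_2$ depends only on $G$ and $A$, and $C''$ depends also on $\eta'$.
Take $\eta':=\min\{1/(2n),\eta/(4A_2)\}$. Then this inequality holds for
$k\ge C\lambda^\eta$ with $C$ large.
\end{proof}

\subsection{Degree bounds for Putinar's Positivstellensatz}
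Theorem~\ref{th:round} improves a polynomial bound on a functional to a
constant bound, while Proposition~\ref{prop:div}(i) doubles the degree at a
polynomial loss. We alternate the two.

\begin{theorem}\label{th:norm}
For every $\eta>0$ there is $C=C(G,\eta)$ such that, for all $d\ge1$,
$0<\rho\le1/2$ and $q\in\RR[Y]_d$ with $\|q\|_{S_\rho}\le1$,
\[
4-q^2\in\Qm_K(G)\qquad\text{whenever}\qquad K\ge Cd\,(d/\rho)^\eta.
\]
\end{theorem}
\begin{proof}
Fix $\rho$, and let $K(d)$ be the least order that works for all such $q$. Put
$D:=2d+\gamma$ and $\lambda:=D/\rho$. Choose $d_0$ so that
$D/8+\gamma\le\lfloor d/2\rfloor$ for $d\ge d_0$. Let
$K_-:=K(\lfloor d/2\rfloor)$ if $d\ge d_0$, and $K_-:=1$ otherwise. It suffices
to prove that
\begin{equation}\label{eq:rec}
K(d)\le K_-+C_1d\lambda^\eta,
\end{equation}
since the theorem then follows by summing a geometric series.

Let $k$ be a level and $K:=K_-+(k+1)D$. Let $L$ be nonnegative on $\Qm_K(G)$
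with $L(1)=1$, and write $\|v\|_L:=L(v^2)^{1/2}$ for $v\in\RR[Y]_K$. We claim
that for some $A\ge1$ depending only on $G$,
\begin{equation}\label{eq:apriori}
\|fv\|_L\le\lambda^A\|f\|_E\|v\|_L\qquad(f\in V,\ v\in V^{k-1}).
\end{equation}
Let $\deg w\le(k+1)D$. If $d\ge d_0$, then by the definition of $K_-$ we have
$\|hw\|_L\le2\|w\|_L$ whenever $\deg h\le\lfloor d/2\rfloor$ and
$\|h\|_E\le1$. So \eqref{eq:apriori} follows from
Proposition~\ref{prop:div}(i). If $d<d_0$, then $D$ is bounded, and by
\eqref{eq:markov} the coefficients of $f$ are at most
$\lambda^{O(1)}\|f\|_E$. In this case \eqref{eq:apriori} follows from
$\|Y_iw\|_L\le R\|w\|_L$.

Iterating \eqref{eq:apriori} gives $\nu_{L,k}\le\lambda^A\|\cdot\|_E$. Now let
$k$ be the least level allowed in Theorem~\ref{th:round}, and apply that
theorem to $t=q^2$. Either $L(q^2)<\lambda^{-A}$ or
$L(q^2)\le2\|q\|_E^2\le2$. In both cases $L(4-q^2)>0$, and
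Lemma~\ref{lem:dual} gives \eqref{eq:rec}.
\end{proof}

To pass to small positivity margins we compose with Chebyshev polynomials, as
is done for discretizations in \cite{Bar}.

\begin{theorem}\label{th:general}
For every $\eta>0$ there is $C=C(G,\eta)$ with the following property. If
$d\ge1$, $f\in\RR[Y]_d$ is positive on $S_\rho$ and
$\kappa:=\kappa_{S_\rho}(f)$, then $f\in\Qm_k(G)$ for all
$k\ge C(d\sqrt\kappa)^{1+\eta}\rho^{-\eta}$.
\end{theorem}
\begin{proof}
Normalize $\max_Ef=1$ and let $t:=1+2/\kappa-2f$. Then $|t|\le1$ on $E$. Put
$m:=\lceil\sqrt\kappa\rceil$ and define $x_0>1$ by $T_m(x_0)=2$. As $T_m$ is
convex on $[1,\infty)$, with $T_m(1)=1$ and $T_m'(1)=m^2$, we have
\[
x_0\le1+m^{-2}\le1+2/\kappa,\qquad\beta:=(T_m^2)'(x_0)\ge4/(x_0-1).
\]
The polynomial $\sigma(X):=T_m(X)^2-4-\beta(X-x_0)$ is nonnegative for $X\ge1$
by the convexity of $T_m^2$. It is nonnegative for $X\le1$ because there
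$4+\beta(X-x_0)\le0$. So $\sigma$ is s.o.s, and
\[
2f=\Bigl(1+\frac2\kappa-x_0\Bigr)+\frac{\sigma(t)+(4-T_m(t)^2)}{\beta}.
\]
Apply Theorem~\ref{th:norm} to $q=T_m(t)\in\RR[Y]_{md}$.
\end{proof}

\begin{theorem}\label{th:fat}
Suppose that $S$ is the closure of its interior. For every $\eta>0$ there is
$C=C(G,\eta)$ such that, for all $d\ge1$, every $f\in\RR[Y]_d$ which is
positive on $S$ lies in $\Qm_k(G)$ for all
\[
k\ge C\Bigl(d\sqrt{\kappa_S(f)}\Bigr)^{1+\eta}.
\]
\end{theorem}
\begin{proof}
Let $\kappa:=\kappa_S(f)$. By Theorem~\ref{th:PP} and Taylor's formula,
\[
|f(y+w)-f(y)|\le\bigl(e^{nMd^r|w|}-1\bigr)\|f\|_S,\qquad y\in S.
\]
Take $\rho:=c/(\kappa d^r)$ with $c=c(S)>0$ small. Then the right-hand side is
at most $\frac12\min_Sf$ for $|w|\le\rho$. So $f>0$ on $S_\rho$ and
$\kappa_{S_\rho}(f)\le3\kappa$. Apply Theorem~\ref{th:general} with
$\eta/(r+3)$ in place of $\eta$.
\end{proof}

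\subsection{Convergence rate for LSIPP problems}\label{sec:rate}
We return to \eqref{eq:P}. Let $\bar x$ be a Slater point, that is,
$f_{\bar x}>0$ on $S$. For a feasible $x$, define
\[
\chi(x):=\frac{\max\{\|f_x\|_S,\|f_{\bar x}\|_S\}}{\min_Sf_{\bar x}}.
\]
This number depends only on the values of the constraints on $S$, and it is
invariant under affine changes of the variable $x$.

\begin{theorem}\label{th:rate}
Suppose that $S$ is the closure of its interior. For $0<\eta<1$ there is
$C=C(G,\eta)$ such that the following holds for every problem \eqref{eq:P}
with a Slater point $\bar x$. If $x$ is feasible and
\[
\varepsilon_k:=C\,\chi(x)\,\frac{\omega^2}{k^{2-\eta}}\le1,
\]
then $(1-\varepsilon_k)x+\varepsilon_k\bar x\in\mathcal F_k$. In particular, if
$x$ is a minimizer, then
\[
0\le p_k^{\sos}-p^*\le\varepsilon_k\,(c^T\bar x-p^*).
\]
\end{theorem}
\begin{proof}
The polynomial $f:=(1-\varepsilon_k)f_x+\varepsilon_kf_{\bar x}$ is positive on
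$S$, and $\kappa_S(f)\le\chi(x)/\varepsilon_k$. Hence
$\omega\sqrt{\kappa_S(f)}\le k^{1-\eta/2}/\sqrt C$. For large $C$,
Theorem~\ref{th:fat} with $\eta/2$ in place of $\eta$ gives $f\in\Qm_k(G)$.
\end{proof}

The constant does not depend on $m$, and the feasible set need not be
compact. Since the first assertion concerns feasible sets, the same error
bound holds for every convex objective.

\begin{example}
Consider the uniform approximation problem
\[
e^*:=\min_x\|f_x\|_S>0
\]
on a set $S$ as in Theorem~\ref{th:fat}. Its $k$-th relaxation minimizes $x_0$
subject to $x_0\pm f_x\in\Qm_k(G)$. Let $x$ be optimal, $0<\varepsilon\le1$ and
$x_0=(1+\varepsilon)e^*$. Then $\kappa_S(x_0\pm f_x)\le3/\varepsilon$. So the
relaxation of order $C(\omega/\sqrt\varepsilon)^{1+\eta}$ yields an
approximation within a factor $1+\varepsilon$ of the best one, however small
$e^*$ is.\hfill$\square$
\end{example}

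\begin{example}\label{ex:sharp}
We show that the exponents are optimal. Let $G=\{(1-Y_1^2)^3\}$, so that
$S=[-1,1]$. Stengle \cite{St} proved that $1-Y_1^2+\varepsilon\in\Qm_k(G)$
forces $k\ge c\,\varepsilon^{-1/2}$ for an absolute constant $c>0$.

Let $d\ge2$ be even, let $0<\varepsilon\le1$, and suppose that
$f:=1+\varepsilon-T_d(Y_1)$ lies in $\Qm_k(G)$. The polynomials
$T_d(Y_1)-1-d^2(\pm Y_1-1)$ are nonnegative on $\RR$, by Markov's inequality
on $[-1,1]$ and convexity outside it. Adding them to $f$ gives
$\alpha\pm Y_1\in\Qm_k(G)$, where $\alpha:=1+\varepsilon/d^2$. Therefore
\[
2\alpha(\alpha^2-Y_1^2)=(\alpha-Y_1)^2(\alpha+Y_1)+(\alpha+Y_1)^2(\alpha-Y_1)
\in\Qm_{k+1}(G).
\]
As $\alpha^2\le1+3\varepsilon/d^2$ and $\kappa_S(f)\le3/\varepsilon$, we get
\[
k+1\ge\frac{c\,d}{\sqrt{3\varepsilon}}\ge\frac c3\,d\sqrt{\kappa_S(f)}.
\]
Thus Theorem~\ref{th:fat} is optimal up to $\eta$, jointly in $d$ and
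$\kappa_S(f)$. Likewise, the problem of minimizing $x$ subject to
$x+1-T_d(y)\ge0$ on $S$ has $p^*=0$ and $\chi(0)=3$ for $\bar x=1$, while
$p_k^{\sos}\ge\min\{1,c'd^2/k^2\}$ for some $c'>0$.\hfill$\square$
\end{example}

\section{Some extensions}\label{sec:ext}

\subsection{General index sets}
Index sets with empty interior arise, for instance, when semialgebraic
constraint functions are lifted as in \cite[Section~4.1]{GS}. For such sets
the size of the polynomial outside $S$ does enter, but only with an
arbitrarily small exponent. Let $B$ be the ball of radius $R+1$ about the
origin.

\begin{cor}\label{cor:thin}
For every $\eta>0$ there is $C=C(G,\eta)$ such that, for all $d\ge1$, every
$f\in\RR[Y]_d$ which is positive on $S$ lies in $\Qm_k(G)$ for all
\[
k\ge C\,d\sqrt{\kappa_S(f)}\,\Bigl(\frac{d\,\|f\|_B}{\min_Sf}\Bigr)^\eta.
\]
\end{cor}
\begin{proof}
Let $\rho:=\min_Sf/(2d^2\|f\|_B)$. By Kellogg's inequality on $B$, we have
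$f>0$ on $S_\rho$ and $\kappa_{S_\rho}(f)\le3\kappa_S(f)$. Apply
Theorem~\ref{th:general} with $\eta/3$, and use
$\kappa_S(f)\le\|f\|_B/\min_Sf$.
\end{proof}

The last factor cannot be dropped. The following example is a truncated form
of the standard construction of semiorderings \cite{PD}.

\begin{example}
Let $G=\{Y_1,\,Y_2,\,-Y_1Y_2,\,1-|Y|^2\}$. For every $M$, the polynomial
$1+MY_1Y_2$ equals $1$ on $S$. Fix $k\ge1$, and let
$L_0(Y_1^iY_2^j):=\pm N^{i^2+j^2}$, with the minus sign exactly when $i$ and
$j$ are both odd. For $g\in\{1,Y_1,Y_2,-Y_1Y_2\}$, the form
$v\mapsto L_0(gv^2)$ on $\RR[Y]_k$ has a positive diagonal in the monomial
basis. After scaling the diagonal to one, all other entries are at most $1/N$
in absolute value. So these forms are positive definite for large $N$. For
small $r>0$, the functional $L(f):=L_0(f(rY))$ is then nonnegative on
$\Qm_k(G)$, and $L(Y_1Y_2)<0$. Hence $1+MY_1Y_2\notin\Qm_k(G)$ for large
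$M$.\hfill$\square$
\end{example}

\subsection{Certificates with denominators}
If a denominator is allowed, then the factor $\sqrt\kappa$ disappears.

\begin{theorem}\label{th:den}
For every $\eta>0$ there is $C=C(G,\eta)$ with the following property. Let
$d\ge1$, let $f\in\RR[Y]_d$ be positive on $S_\rho$, and let
$\kappa:=\kappa_{S_\rho}(f)$. If $K\ge Cd\,(d\kappa/\rho)^\eta$, then there is
an s.o.s $\sigma$ with $\sigma f-1\in\Qm_K(G)$.
\end{theorem}
\begin{proof}
Normalize $\max_Ef=1$, and put $D:=d+\gamma$ and $\lambda:=D\kappa/\rho$. Let
$k$ be the least level allowed in Theorem~\ref{th:round} for $A=1$. With
$K(\cdot)$ as in the proof of Theorem~\ref{th:norm}, choose $C$ so that
$K\ge K(D)+kD$. Suppose that $L$ is nonnegative on $\Qm_K(G\cup\{-f\})$ and
$L(1)=1$. Then $\nu_{L,k}\le2\|\cdot\|_E$ by Theorem~\ref{th:norm}. For
$t:=1/\kappa-f$, the functional $L$ satisfies $t\ge0$, and
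$L(t)\ge1/\kappa\ge1/\lambda$. Since $-1\le t\le0$ on $E$, this contradicts
Theorem~\ref{th:round}. So no such $L$ exists, and Lemma~\ref{lem:dual} gives
$-1\in\Qm_K(G\cup\{-f\})$.
\end{proof}

\begin{cor}
Let $f$ be a positive definite form of degree $d\ge2$ in $n$ variables, and let
$\kappa$ be the ratio of its maximum and minimum on the unit sphere. For every
$\eta>0$, $f$ is a quotient of two s.o.s forms of degree at most
$C(n,\eta)\,d\,(d\kappa)^\eta$.
\end{cor}
\begin{proof}
Take $G=\{\pm(1-|Y|^2)\}$ and $\rho=1/(2d)$. By homogeneity,
$\kappa_{S_\rho}(f)\le4\kappa$. Theorem~\ref{th:den} gives $\sigma f=1+\tau$
on the sphere, with s.o.s $\sigma$ and $\tau$. Averaging over $Y\mapsto\pm Y$,
we may assume that each squared polynomial is even or odd. Now homogenize with
powers of $|Y|^2$.
\end{proof}

For comparison, the denominators of \cite{Rez} have degree $O(nd^2\kappa)$,
while the bound of \cite{LPR} is independent of $\kappa$ but is a tower of
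exponentials. The denominators above depend on $f$, so they do not directly
give an SDP relaxation of \eqref{eq:P}.

\section{Conclusion}\label{sec:con}
We have determined, up to an arbitrarily small power, the worst-case order of
a Putinar representation in terms of the degree of the polynomial and its
values on $S$. This holds for every Archimedean description of a set which is
the closure of its interior. For a fixed relative accuracy and Slater
condition number, the SDP relaxations of \cite{GS} therefore need an order
that is almost linear in the degree of the data. Our constants are not
explicit, and they grow quickly as $\eta\to0$ because of Lemma~\ref{lem:KS}.
We do not know whether the factor $(d\sqrt\kappa)^\eta$ in \eqref{eq:intro}
can be replaced by a power of a logarithm.

\end{document}
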